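# A SHARP WORST-CASE THRESHOLD FOR THE NUMBER OF LOCAL CG ITERATIONS IN CONSTRUCTING FSAI PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

*The rows of a factorized sparse approximate inverse (FSAI) preconditioner can be computed by conjugate gradient (CG) iterations on local linear systems. We find, to leading order, how many iterations are needed in the worst case, assuming exact arithmetic, zero initial guesses, and no local preconditioning. Consider symmetric positive-definite matrices of order $n$ with condition number at most a fixed $\kappa>1$, and sparsity patterns for which the exact FSAI factor is the inverse Cholesky factor. Perform $\lfloor t\ln n/(2\theta)\rfloor$ local iterations, where $e^\theta=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. If $t>1$, the preconditioned condition number tends to $1$. If $0<t<1$, then, in the worst case, no choice of rows from the local Krylov subspaces brings it below $\kappa-o(1)$, and local CG itself leads to a condition number $\exp(n^{1-t+o(1)})$ and to $n^{1-t+o(1)}$ global iterations. We also construct matrices close to the identity, and patterns, for which the outlying eigenvalues at finitely many local steps and for the exact preconditioner are prescribed independently, to any accuracy. Bibliography: 14 titles.*

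## 1. Introduction

The FSAI preconditioner of a symmetric positive-definite (SPD) matrix $A$ [10, 9] is a sparse lower triangular matrix $G$ whose rows are found from independent local linear systems. Yeremin, Kolotilina, and Nikishin [14] proposed solving these systems inexactly by the CG method, which gives an approximate preconditioner $H$. They bounded the resulting growth of Kaporin's functional independently of the order $n$ of $A$, and their experiments indicated that a low local accuracy suffices. They left two questions open. The first is whether their estimate of $\|I-HG^{-1}\|_2$, which calls for a local accuracy of order $1/n$, can be essentially improved. The second is why $H$ sometimes needs fewer global iterations than $G$.

Iterative constructions are now part of FSAI software [7]. Recent analyses use Kaporin's functional [8] or bound the effect of inexact rows on the diagonal of the factor [13]. The fact that Frobenius-type criteria do not control the spectrum motivates the methods of [2]. To our knowledge, no lower bound for the number of local iterations has been published. (A Krylov lower bound of order $\sqrt\kappa\log n$ for a different problem, Gaussian sampling, is proved in [4].)

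We first determine the worst-case number of local iterations. In order to isolate the effect of inexactness, we consider problems with $\operatorname{cond}A\le\kappa$ and $GAG^T=I$. The upper bounds of Sec. 2, which refine those of [14] and [9], show that slightly more than $\ln n/(2\theta)$ iterations suffice. Here $\theta$ is as in the abstract, and $1/(2\theta)\sim\sqrt\kappa/4$ for large $\kappa$. Using a construction described in Sec. 3, we prove in Sec. 4 that this number, including its constant, cannot be reduced by any method that takes the rows from the local Krylov subspaces. Below the threshold, we find the worst-case number of global iterations up to a factor $O(\ln^2n)$. The same examples attain the estimate of $\|I-HG^{-1}\|_2$ in [14] up to a factor independent of $n$.

Section 5 concerns the second question. We show that, for suitable matrices and patterns, the outlying eigenvalues at successive local steps can be unrelated to one another and to those of $GAG^T$.

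Throughout, the arithmetic is exact, and the local iterations start from zero and are not preconditioned. The matrices and patterns in the lower bounds are specially constructed.

## 2. Approximate FSAI preconditioners. Upper bounds

Let $A=L_AL_A^T$ be the Cholesky decomposition of an $n\times n$ SPD matrix. As in [14], a sparsity pattern $S$ is the set of positions at which the preconditioner must vanish. It contains every position above the diagonal and no diagonal position. The other positions are called *free*. Put $J_i=\{j<i:(i,j)\notin S\}$, and let $P_i$ be the coordinate projector onto $J_i$. The $i$th local system is

$$P_iAP_i\,x=P_iAe_i,\qquad x=P_ix. \tag{2.1}$$

The $i$th row of $G=(g_{ij})$ is the positive multiple of $(e_i-x)^T$ that has unit $A$-norm. Replacing $x$ by the $k$th CG iterate for (2.1), we obtain the approximate preconditioner $H^{(k)}=(h^{(k)}_{ij})$.

More generally, let $\mathcal H_k(A,S)$ be the set of matrices whose $i$th row is a nonzero multiple of the transpose of

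$$e_i-q_i(P_iAP_i)P_iAe_i,\qquad \deg q_i<k. \tag{2.2}$$

The polynomials and the multipliers are arbitrary and may depend on the whole matrix. Thus, $\mathcal H_k(A,S)$ contains $I$, $H^{(k)}$, and the results of stopping each local process at any earlier step, with any diagonal scaling.

We say that $S$ *covers* $A$ if all nonzero entries in the lower triangle of $A$ are at free positions. We call $(A,S)$ *ideal* if $L_A^{-1}$ vanishes on $S$. In this case, $G=L_A^{-1}$. The set of ideal pairs of order $n$ with $\operatorname{cond}A\le\kappa$ is denoted by $\mathcal I(n,\kappa)$. For $\kappa>1$, put

$$\alpha=\frac{\kappa-1}{\kappa+1},\qquad \theta=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \varepsilon_k=\frac1{\sinh (k+1)\theta}.$$

Note that $\cosh\theta=1/\alpha$ and $\tanh\theta=2\sqrt\kappa/(\kappa+1)$.

For $H=H^{(k)}$ and $E=G-H$, it is shown in [14, (3.14), (3.16)] that

$$(EAE^T)_{ii}=2\Big(1-\frac{h_{ii}}{g_{ii}}\Big),\qquad \|I-HG^{-1}\|_2^2\le\frac{2\sum_i(1-h_{ii}/g_{ii})}{\lambda_{\min}(GAG^T)}. \tag{2.3}$$

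**Lemma 2.1.** *If $\operatorname{cond}A\le\kappa$, $k\ge0$, and $H=H^{(k)}$, then, for all $i$,*

$$1\le (g_{ii}/h_{ii})^2\le1+\varepsilon_k^2,\qquad (EAE^T)_{ii}\le\varepsilon_k^2 .$$

*Proof.* Let $\widehat A$ be the principal submatrix on $J_i\cup\{i\}$, let $e$ be its last coordinate vector, and let $z_*=\widehat A^{-1}e$. The space $\mathcal K=\operatorname{span}\{e,\widehat Ae,\dots,\widehat A^ke\}$ is the sum of $\operatorname{span}\{e\}$ and the $k$th Krylov subspace of (2.1). By the minimization property of CG,

$$h_{ii}^2=\max_{0\ne z\in\mathcal K}\frac{(e^Tz)^2}{z^T\widehat Az},\qquad g_{ii}^2=\|z_*\|_{\widehat A}^2 .$$

Hence $g_{ii}^2-h_{ii}^2$ is the squared $\widehat A$-distance from $z_*$ to $\mathcal K$. By the Chebyshev bound, it is at most $g_{ii}^2/\cosh^2(k+1)\theta$. This proves the first assertion. The second follows from (2.3) and the inequality $2(1-t)\le t^{-2}-1$, $0<t\le1$. □

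**Theorem 2.1.** *Under the hypotheses of Lemma 2.1, let every column have at most $\mu$ free positions. Then*

$$\|I-HG^{-1}\|_2^2\le\frac{\min\{n,\kappa\mu\}\,\varepsilon_k^2}{\lambda_{\min}(GAG^T)}. \tag{2.4}$$

*If $(A,S)$ is ideal and $\tau=n\varepsilon_k^2$, then*

$$\operatorname{cond}(HAH^T)\le2(1+\tau)e^{1+\tau}, \tag{2.5}$$

*and the preconditioned CG (PCG) method with the preconditioner $H^TH$ reduces the $A$-norm of the error by a factor $\varepsilon\in(0,1)$ in at most $20\tau+\log_2(1/\varepsilon)+1$ iterations.*

*Proof.* We have $I-HG^{-1}=EL_A(GL_A)^{-1}$ and $\|EL_A\|_F^2\le n\varepsilon_k^2$. Each row of $E$ has squared Euclidean norm at most $\varepsilon_k^2/\lambda_{\min}(A)$. Applying the Cauchy inequality on the support of each row, we get $\|Ex\|_2^2\le\mu\varepsilon_k^2\|x\|_2^2/\lambda_{\min}(A)$. Hence $\|EL_A\|_2^2\le\kappa\mu\varepsilon_k^2$, and (2.4) follows.

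The rest is a variant of Kaporin's argument [9]. For an ideal pair, $HAH^T$ has trace $n$ and determinant $\prod(h_{ii}/g_{ii})^2\ge e^{-\tau}$. Its eigenvalues therefore satisfy

$$\sum_i\varphi(\lambda_i)\le\tau,\qquad \varphi(\lambda)=\lambda-1-\ln\lambda\ge0.$$

The inequalities $\varphi(\lambda)\ge-1-\ln\lambda$ and $\varphi(\lambda)\ge\lambda/2-\ln2$ give (2.5).

Outside $[1/2,3/2]$ we have $\varphi>1/11$, so at most $11\tau$ eigenvalues lie there. Multiply $(1-\lambda)^r$ by the factors $1-\lambda/\lambda_i$ corresponding to these eigenvalues. On $[1/2,3/2]$, the modulus of such a factor is at most $1$ if $\lambda_i>3/2$, and at most $3/(2\lambda_i)\le e^{6\varphi(\lambda_i)}$ if $\lambda_i<1/2$. The product is thus bounded on the spectrum by $2^{-r}e^{6\tau}$. It remains to take $r=\lceil9\tau+\log_2(1/\varepsilon)\rceil$. □

## 3. Lifting of matrices and sparsity patterns

For these bounds to be attained, the errors in many rows must have a common direction. We arrange this by using the classical fact that deleting the negative entries of an orthogonal Hadamard matrix of order $m$ raises its norm to the order $\sqrt m$; cf. the theory of Schur multipliers [1].

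Let $m=4^d$, $d\ge1$, and $u=m^{-1/2}(1,\dots,1)^T\in\mathbb R^m$. We consider orthogonal matrices that fix $u$. Two such matrices $Q'$ and $Q''$ are called *unbiased* if all entries of $Q'^TQ''$ equal $\pm m^{-1/2}$. For example, $I_m$ is unbiased to the $d$th Kronecker power $W$ of the $4\times4$ matrix with diagonal entries $-1/2$ and off-diagonal entries $1/2$.

Suppose we are given an SPD matrix $B=(b_{st})$ of order $p$, sets

$$J_s^-\subseteq J_s^+\subseteq\{1,\dots,s-1\},\qquad s=1,\dots,p,$$

and orthogonal matrices $Q_1,\dots,Q_p$ fixing $u$, such that $Q_s$ and $Q_t$ are unbiased whenever $t\in J_s^+\setminus J_s^-$. Put

$$Q=\operatorname{diag}(Q_1,\dots,Q_p),\qquad A=Q^T(B\otimes I_m)Q.$$

The indices $(s,i)$ are ordered lexicographically. Define $S$ by

$$J_{(s,i)}=\{(t,j):t\in J_s^-\}\cup\{(t,j):t\in J_s^+\setminus J_s^-,\ (Q_t^TQ_s)_{ji}>0\}.$$

We call $(A,S)$ the *lifted pair*.

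The matrices $A$ and $B$ have the same eigenvalues, and the diagonal blocks of $A$ are $b_{ss}I_m$. Also, $L_A=Q^T(L_B\otimes I_m)Q$, because this matrix is lower triangular with positive diagonal. Consequently, the lifted pair is ideal if, for every $s$, the $s$th row of $L_B^{-1}$ is supported in $J_s^-\cup\{s\}$. If the rows of the lower triangle of $B$ have this property, then $S$ covers $A$.

Let $P_s^\pm$ be the coordinate projectors onto $J_s^\pm$. For a fixed row $(s,i)$, put

$$w^\pm=\tfrac12(Q_se_i\pm u),\qquad V(x^+,x^-)=Q^T(x^+\otimes w^++x^-\otimes w^-),\quad x^\pm\in\mathbb R^p.$$

The next lemma shows that the local system of this row is a direct sum of two small systems.

**Lemma 3.1.** *Let $\pi^\pm=(1\pm m^{-1/2})/2$ and $P=P_{(s,i)}$. Then $e_{(s,i)}=V(e_s,e_s)$,*

$$AV(x^+,x^-)=V(Bx^+,Bx^-),\qquad V(x^+,x^-)^TV(z^+,z^-)=\sum_\pm\pi^\pm (x^\pm)^Tz^\pm, \tag{3.1}$$

*and, for every polynomial $q$,*

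$$q(PAP)PAe_{(s,i)}=V(x^+,x^-),\qquad\text{where } x^\pm=q(P_s^\pm BP_s^\pm)P_s^\pm Be_s. \tag{3.2}$$

*Proof.* Since $u^TQ_se_i=m^{-1/2}$, the vectors $w^\pm$ are orthogonal and have squared norms $\pi^\pm$. Their sum is $Q_se_i$. This proves the first assertion and (3.1).

If $t\in J_s^+\setminus J_s^-$, then $Q_t^Tw^\pm=(Q_t^TQ_se_i\pm u)/2$ is supported where the entries of $Q_t^TQ_se_i$ have the sign $\pm$. For the other $t$, the projector $P$ keeps or deletes the whole block. Hence

$$PV(x^+,x^-)=V(P_s^+x^+,P_s^-x^-),$$

and (3.2) follows. □

The polynomial that gives the $k$th CG iterate is determined by the inner products of the Krylov vectors. By Lemma 3.1, these do not depend on $i$. Using this polynomial in (3.2), let $X^\pm$ be the unit lower triangular matrix with rows $(e_s-x^\pm)^T$, and put

$$X=\frac{X^++X^-}2,\qquad Y=X^-+\frac{1+\sqrt m}{2}\,(X^+-X^-), \tag{3.3}$$

$$D=\operatorname{diag}(d_s),\qquad d_s=\Big(\sum_\pm\pi^\pm\big(X^\pm B(X^\pm)^T\big)_{ss}\Big)^{1/2}.$$

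**Lemma 3.2.** *For the lifted pair,*

$$H^{(k)}=Q^T\big[D^{-1}X\otimes(I_m-uu^T)+D^{-1}Y\otimes uu^T\big]Q. \tag{3.4}$$

*In particular, $H^{(k)}AH^{(k)T}$ is orthogonally similar to the direct sum of $D^{-1}YBY^TD^{-1}$ and $m-1$ copies of $D^{-1}XBX^TD^{-1}$. The same holds for $G$ if $x^\pm$ are the exact solutions of the two small systems.*

*Proof.* Before scaling, row $(s,i)$ is $V(e_s-x^+,e_s-x^-)^T$, and its $A$-norm is $d_s$. Its $t$th block is

$$X_{st}\,e_i^TQ_s^TQ_t+\tfrac12(X^+-X^-)_{st}\,u^T.$$

Stacking these rows over $i$ gives $X_{st}Q_s^TQ_t+\frac{\sqrt m}2(X^+-X^-)_{st}uu^T$. Since $Y-X=\frac{\sqrt m}2(X^+-X^-)$, this is (3.4). For $G$, use a polynomial that interpolates $1/\lambda$ on the spectra of both small systems. □

Thus, on the subspace $\mathbb R^p\otimes u$, which $Q$ fixes pointwise, the difference between the two small iterations is amplified by about $\sqrt m/2$.

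Below, the spectrum of $B$ lies in $[1-\alpha,1+\alpha]$. To obtain an order $n>pm$, we append an identity block with no off-diagonal free positions.

## 4. Lower bounds for the number of local iterations

Our first bound applies to all matrices in $\mathcal H_k(A,S)$. Put $\Phi(t)=(t+1)^2/(4t)$, $\kappa_0=\kappa$, and $\kappa_1=\Phi(\kappa)$. Note that $\kappa/4<\kappa_1<\kappa$.

**Theorem 4.1.** *Let $\kappa>1$, $\varepsilon>0$, and $\nu\in\{0,1\}$. There is $c=c(\kappa,\varepsilon)$ such that, for all $k\ge1$ and $n\ge ck^7e^{2k\theta}$, some pair $(A,S)\in\mathcal I(n,\kappa)$ satisfies*

$$\operatorname{cond}(HAH^T)\ge\kappa_\nu-\varepsilon\qquad\text{for all }H\in\mathcal H_k(A,S).$$

*Each row and column has at most $ck^7e^{2k\theta}$ free positions. If $\nu=1$, then $S$ covers $A$.*

*Proof.* We may assume that $\varepsilon<\kappa_\nu-1$. Let $0<\alpha_0<\alpha$, $0<\delta_0\le\alpha-\alpha_0$, and $\delta=\delta_0/(k+1)^2$. Define

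$$T_0=(1),\ \ b_0=(\alpha_0)\quad\text{if }\nu=0;\qquad T_0=\begin{bmatrix}1&\alpha_0/\sqrt2\\ \alpha_0/\sqrt2&1\end{bmatrix},\ \ b_0=\begin{bmatrix}0\\ \alpha_0/\sqrt2\end{bmatrix}\quad\text{if }\nu=1.$$

Let $\lambda_j=1-\alpha\cos\frac{(2j+1)\pi}{2k+2}$, $j=0,\dots,k$, and put

$$T=T_0\oplus\operatorname{diag}(\lambda_j),\qquad b=b_0\oplus\frac{\delta}{\sqrt{k+1}}(1,\dots,1)^T,\qquad B=\begin{bmatrix}T&b\\ b^T&1\end{bmatrix}.$$

The order of $B$ is $p=k+\nu+3$. Since $|1-\lambda_j|\le\alpha-\alpha/(k+1)^2$, we have

$$\|B-I\|_2\le\max\{\alpha_0,\ \alpha-\alpha/(k+1)^2\}+\delta\le\alpha .$$

Let $\ell^2=1-b^TT^{-1}b$. Put $\eta=1$ if $\nu=0$, and $\eta=1-(b^Tb)^2/b^TTb$ if $\nu=1$. As $\delta_0\to0$, the ratio $\eta/\ell^2$ tends, uniformly in $k$, to $1/(1-\alpha_0^2)$ or to $(1-\alpha_0^2/2)^2/(1-\alpha_0^2)$, respectively. At $\alpha_0=\alpha$, this limit equals $\Phi(\kappa_\nu)$. As $\Phi$ increases on $[1,\infty)$, we can fix $\alpha_0$, $\delta_0$, and $R$, independent of $k$, so that

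$$\eta/\ell^2\ge R>\Phi(\kappa_\nu-\varepsilon). \tag{4.1}$$

Let $\mathcal V=\operatorname{span}\{T^{-1}b\}$ if $\nu=0$, and $\mathcal V=\operatorname{span}\{T^{-1}b,b\}$ if $\nu=1$. After an orthogonal change of the first $p-1$ coordinates, we may assume that $\mathcal V$ is spanned by $e_1,\dots,e_{\nu+1}$. For $s<p$, take $J_s^\pm=\{1,\dots,s-1\}$ and $Q_s=I_m$. For the last index, take

$$J_p^-=\{1,\dots,\nu+1\},\qquad J_p^+=\{1,\dots,p-1\},\qquad Q_p=W.$$

The lifted pair is ideal because $T^{-1}b\in\mathcal V$. If $\nu=1$, then $S$ covers $A$ because $b\in\mathcal V$.

Let $H\in\mathcal H_k(A,S)$. We may assume that $\operatorname{cond}(HAH^T)\le\kappa$. Then $\operatorname{cond}(HH^T)\le\kappa^2$, so every diagonal entry of the triangular matrix $H$ has modulus at least $\|H\|_2/\kappa$. Let $q_i$ be the polynomial of row $(p,i)$, and let $t\in J_p^+\setminus J_p^-$. By Lemma 3.1, the inner product of the unscaled row $(p,i)$ with the unit vector $e_t\otimes u$ is $-\pi^+(q_i(T)b)_t$. Since $\pi^+\ge1/2$, it follows that

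$$\sum_{i=1}^m\big(q_i(T)b\big)_t^2\le4\kappa^2.$$

Summing over the $k+1$ values of $t$, we find a row whose polynomial $q$ satisfies

$$\operatorname{dist}\big(q(T)b,\mathcal V\big)\le\rho:=2\kappa\sqrt{(k+1)/m}. \tag{4.2}$$

We claim that $q$ is nearly constant. By (4.2), there are numbers $c_0$ and $c_1$, with $c_1=0$ if $\nu=0$, such that the polynomial $r(\lambda)=\lambda(q(\lambda)-c_1)-c_0$ satisfies $\|r(T)b\|_2\le2\rho$. Expand it in Chebyshev polynomials, $r(\lambda)=\sum_{j=0}^kr_j\mathcal T_j((1-\lambda)/\alpha)$. By their discrete orthogonality,

$$r_0^2+\frac12\sum_{j=1}^kr_j^2=\frac1{k+1}\sum_{j=0}^kr(\lambda_j)^2\le\Big(\frac{2\rho}\delta\Big)^2 .$$

Therefore, $|r|\le(2\rho/\delta)\sqrt{2k+1}\cosh k\theta$ on $[0,2]$. Since $q(\lambda)-c_1=(r(\lambda)-r(0))/\lambda$, we obtain

$$\max_{|\lambda-1|\le\alpha}|q(\lambda)-c_1|\le\omega:=c'k^3e^{k\theta}m^{-1/2},\qquad c'=c'(\kappa,\varepsilon). \tag{4.3}$$

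Let $j$ be the number of the selected row, let $z$ be its vector (2.2), and let $v=P_jAe_j$. Then $\|v\|_2\le1$, and (4.3) gives $\|z-(e_j-c_1v)\|_A\le\sqrt2\,\omega$. Moreover, $\|e_j-c_1v\|_A^2\ge\eta$. This is clear for $\nu=0$. For $\nu=1$, we have $v=V(b,b)$, with $b$ extended by a zero, and it suffices to minimize over $c_1$ using (3.1).

Let $Z$ be the leading principal submatrix of $HAH^T$ of order $j$. The $j$th diagonal entry of $L_A$ is $\ell$, so $(Z^{-1})_{jj}=(h_{jj}\ell)^{-2}$. The Kantorovich inequality and the bound $\ell^2\ge1-\alpha$ yield

$$\Phi\big(\operatorname{cond}(HAH^T)\big)^{1/2}\ge\big(Z_{jj}(Z^{-1})_{jj}\big)^{1/2}=\frac{\|z\|_A}{\ell}\ge\sqrt R-\frac{\sqrt2\,\omega}{\sqrt{1-\alpha}} .$$

By (4.1) and (4.3), the right-hand side exceeds $\Phi(\kappa_\nu-\varepsilon)^{1/2}$ for a power of four $m\le c''(\kappa,\varepsilon)k^6e^{2k\theta}$. The lifted pair then has order $pm\le ck^7e^{2k\theta}$. □

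Since $I\in\mathcal H_k(A,S)$, no bound valid for this whole set can exceed $\kappa$. The particular matrix $H^{(k)}$, however, can be far worse than no preconditioner.

**Theorem 4.2.** *Let $\kappa>1$, $k\ge2$, $n\ge n_k:=2\cdot10^4\,\kappa k^2\varepsilon_k^{-2}$, and $N=\lfloor n/n_k\rfloor$. There is a pair $(A,S)\in\mathcal I(n,\kappa)$ such that $A$ has unit diagonal, $S$ covers $A$, each row and column has at most $2n_k$ free positions, and*

$$\operatorname{cond}\big(H^{(k)}AH^{(k)T}\big)\ge4^{N-2}. \tag{4.4}$$

*Moreover, for some system with the matrix $A$ and solution $v_*\ne0$, the PCG iterates with the preconditioner $H^{(k)T}H^{(k)}$ and $v_0=0$ satisfy*

$$\|v_*-v_j\|_A^2\ge\big(1-4^{3j+1-N}\big)\|v_*\|_A^2,\qquad j\ge1. \tag{4.5}$$

*Proof.* **Construction.** Put $a=\alpha/2$ and $\delta=(6k)^{-1/2}$, and let $T=\operatorname{tridiag}(-a,1,-a)$ be of order $k$. Then

$$\det T=\frac{a^k\sinh(k+1)\theta}{\sinh\theta},\qquad (T^{-1})_{11}=(T^{-1})_{kk}=\frac{\sinh k\theta}{a\sinh(k+1)\theta}\le2. \tag{4.6}$$

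The indices of $B$ form $N$ chains $C_1,\dots,C_N$ of length $k$, followed by single indices $y_1,\dots,y_N$. We set $C_{N+1}=\varnothing$. Up to symmetry, the nonzero blocks of $B$ are

$$B[C_s,C_s]=T,\qquad B[y_s,y_s]=1,\qquad B[C_s,y_s]=-ae_1,\qquad B[C_{s+1},y_s]=\delta aTe_k .$$

Give the last index of each chain the weight $3/4$ and all other indices the weight $1$. Since $Te_k=e_k-ae_{k-1}$ and $a,\delta\le1/2$, the weighted absolute row sums of $(B-I)/a$ are at most

- $1+\delta\le2\cdot\frac34$ at the last index of a chain;
- $1+\frac34+\delta a\le2$ at the preceding index;
- $1+\frac34\delta+\delta a\le2$ at $y_s$;
- $2$ elsewhere.

Hence $\|B-I\|_2\le2a=\alpha$.

Because $(Te_k)^TT^{-1}e_1=0$, the Schur complement of the chain block in $B$ is diagonal. By (4.6), its diagonal entries are at least $1-2a^2-\delta^2a^2\ge1/4$. Thus,

$$\|f\|_2^2\le f^TB^{-1}f\le4\|f\|_2^2\qquad\text{if $f$ is supported in }\{y_1,\dots,y_N\}, \tag{4.7}$$

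and row $y_s$ of $L_B^{-1}$ is supported in $C_s\cup C_{s+1}\cup\{y_s\}$.

For an index in a chain, let $J^\pm$ consist of its predecessors in that chain. Put

$$J_{y_s}^-=C_s\cup C_{s+1},\qquad J_{y_s}^+=J_{y_s}^-\cup\{y_{s-1}\}\ \ (s\ge2),\qquad J_{y_1}^+=J_{y_1}^- .$$

Take $Q_{y_s}=W$ for odd $s$, and take $I_m$ at all other indices. The lifted pair is ideal, $A$ has unit diagonal, and $S$ covers $A$.

**The local iterations.** Fix $s\ge2$ and consider (3.2) for the index $y_s$ and any $q$ with $\deg q<k$. The restrictions of $x^-$ to $C_s$ and $C_{s+1}$ are

$$z=-a\,q(T)e_1,\qquad z'=\delta a\,q(T)Te_k,$$

where $z'$ is absent if $s=N$. Within $J^+_{y_s}$, the index $y_{s-1}$ is coupled only to the last two indices of $C_s$. It is therefore first reached by the power $k-1$, and

$$x^+=x^-+\delta a z_k\,e_{y_{s-1}}. \tag{4.8}$$

By (3.1), we have $\|V(x^+,x^-)\|_2^2\ge\|z\|_2^2$ and

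$$\|V(x^+,x^-)\|_A^2=\|z\|_T^2+\|z'\|_T^2+\pi^+\delta^2a^2\big(2z_k(Tz)_k+z_k^2\big).$$

The matrix $T$ commutes with the reversal of coordinates, and $\|T\|_2\le2$. Hence $\|z'\|_T\le2\delta\|z\|_T$. Also, $|(Tz)_k|\le\|z\|_T$ and, by (4.6), $|z_k|\le\sqrt2\|z\|_T$. Consequently,

$$\|V(x^+,x^-)\|_A^2\le(1+6\delta^2)\|z\|_T^2=(1+1/k)\|z\|_T^2 .$$

The map $q\mapsto z$ is a bijection onto $\mathbb R^k$, so the local Krylov subspace has dimension $k$. By the Courant–Fischer theorem, each of its Ritz values $\lambda'_j$ is at most $1+1/k$ times the corresponding eigenvalue of $T$. Thus, $\prod\lambda'_j\le e\det T$.

For the CG polynomial, $1-\lambda q(\lambda)=\prod(1-\lambda/\lambda_j')$. Only the leading coefficient of $q$ contributes to $z_k$, whence

$$|z_k|=\frac{a^k}{\prod\lambda_j'}\ge\frac{\varepsilon_k\sinh\theta}{e}.$$

Now use (3.3), (4.8), and the inequalities $a\sinh\theta\ge1/(2\sqrt\kappa)$ and $2e\sqrt6<14$. They show that the block of $Y$ on $y_1,\dots,y_N$ is unit lower bidiagonal, with

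$$|Y_{y_sy_{s-1}}|\ge\frac{\sqrt m\,\varepsilon_k}{28\sqrt{k\kappa}},\qquad s=2,\dots,N. \tag{4.9}$$

Let $m$ be the least power of four with $m\ge56^2k\kappa\varepsilon_k^{-2}$. The latter number exceeds $1$ because $\varepsilon_k\le\varepsilon_0\le\sqrt\kappa/2$. The entries (4.9) then have modulus at least $2$, and $(k+1)m\le n_k$. The lifted pair has order $N(k+1)m\le n$ and at most $2(k+1)m$ free positions in each row and column.

**The condition number.** The vector $f=Y^{-1}e_{y_1}$ is supported in $\{y_1,\dots,y_N\}$, and

$$f_{y_1}=1,\qquad |f_{y_s}|\ge2|f_{y_{s-1}}|. \tag{4.10}$$

Let $Z=D^{-1}YBY^TD^{-1}$. The number $d_{y_1}^2$ is not less than the corresponding entry of the Schur complement, so $d_{y_1}^2\ge1/4$. By (4.7),

$$(Z^{-1})_{y_1y_1}=d_{y_1}^2\,f^TB^{-1}f\ge4^{N-2}.$$

By Lemma 3.2, $H^{(k)}AH^{(k)T}$ has an eigenvalue not exceeding $4^{2-N}$. Since its diagonal entries equal $1$, (4.4) follows.

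**The global iterations.** We use the familiar argument that Krylov iterates spread at a finite speed; cf. [12, Sec. 2.1]. Let $Av_*=f\otimes u$. By (3.4), $v_j=x_j\otimes u$, where $x_j$ lies in the $j$th Krylov subspace generated by $Y^TD^{-2}YB$ and $Y^TD^{-2}e_{y_1}$.

Assign the level $s$ to $C_s$ and $y_s$. The matrices $B$ and $Y$ couple only equal or adjacent levels. Hence $x_j$ is supported on the levels up to $3j-1$. Let $f'$ be the part of $f$ on these levels. We may assume that $3j+1<N$. By (4.7) and (4.10),

$$\|v_*\|_A^2-\|v_*-v_j\|_A^2=2f'^Tx_j-x_j^TBx_j\le f'^TB^{-1}f'\le\tfrac{16}3\,4^{3j-1-N}\|f\|_2^2 .$$

Since $\|f\|_2^2\le f^TB^{-1}f=\|v_*\|_A^2$, this proves (4.5). □

Let $\mathrm{IT}(A,H)$ be the least number of PCG iterations that halves the $A$-norm of the error for every right-hand side. The preceding theorems give the following threshold.

**Corollary 4.1.** *Fix $\kappa>1$ and $t>0$, and let $k=\lfloor t\ln n/(2\theta)\rfloor$, $n\to\infty$. Take all suprema over $(A,S)\in\mathcal I(n,\kappa)$. If $t>1$, then*

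$$\sup\operatorname{cond}\big(H^{(k)}AH^{(k)T}\big)\to1.$$

*If $t<1$, then*

$$\sup\ \inf_{H\in\mathcal H_k(A,S)}\operatorname{cond}(HAH^T)\to\kappa,$$

*and, for large $n$, each of the quantities*

$$\sup\ln\operatorname{cond}\big(H^{(k)}AH^{(k)T}\big),\qquad \sup\mathrm{IT}\big(A,H^{(k)}\big)$$

*lies between $c_1n^{1-t}/\ln^2n$ and $c_2n^{1-t}$, where $c_1,c_2>0$ depend only on $\kappa$ and $t$.*

*Proof.* Both $e^{2k\theta}$ and $\varepsilon_k^{-2}$ have exact order $n^t$. If $t>1$, then (2.4) gives $\|I-H^{(k)}L_A\|_2\to0$ uniformly. If $t<1$, then Theorem 4.1 with $\nu=0$ applies for every $\varepsilon$ and all large $n$, while $H=I$ gives the upper bound $\kappa$. The last assertion follows from Theorems 2.1 and 4.2, since (4.5) implies $\mathrm{IT}\ge(N-1)/3$. □

By (2.4) and the sparsity assertion of Theorem 4.1, the transition from $\kappa$ to $1$ also occurs for patterns with at most $\mu\le n$ free positions per column, with $\ln\mu$ in place of $\ln n$ and $\mu\to\infty$.

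**Remark 4.1.** In the construction of Theorem 4.2, take $N=2$ and any $m=4^d$, so that $n=2(k+1)m$. On $\mathbb R^p\otimes u$, the matrix $H^{(k)}G^{-1}$ acts as $D^{-1}YL_B$. Since $d_{y_2}\le1$, its $(y_2,y_1)$ entry has modulus at least $|Y_{y_2y_1}|/2$. By (4.9),

$$\|I-H^{(k)}G^{-1}\|_2^2\ge\frac{n\varepsilon_k^2}{10^4\kappa k^2}.$$

The right-hand side of the inequality in (2.3) is at most $n\varepsilon_k^2$. Thus, this estimate from [14] is attained by actual CG iterates, up to a factor independent of $n$.

**Remark 4.2.** In Theorem 4.2, the deterioration is caused by a single local iteration. After $k-1$ iterations, the chain rows are exact, and $z_k=0$ in (4.8), so $Y=X$. The error matrix $L_B^{-1}-D^{-1}X$ has at most two nonzero entries per column. The proof of (2.4) then gives $\|I-H^{(k-1)}L_A\|_2^2\le2\kappa\varepsilon_{k-1}^2$. For fixed $\kappa$ and large $k$, the $k$th iteration therefore raises the condition number from nearly $1$ to at least $4^{N-2}$.

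## 5. Preconditioned matrices with prescribed outlying eigenvalues

The behavior in Remark 4.2 is an instance of a more general phenomenon. The next statement is modeled on the theorem of Greenbaum, Pták, and Strakoš on GMRES convergence curves [5]. We write $H^{(\infty)}=G$ and use two known results.

(i) For $m=4^d$, the space $\mathbb R^m$ has $m/2+1$ orthonormal bases such that vectors from different bases have inner products $\pm m^{-1/2}$ (see [3]). Rotate a vector of the last basis to $u$, and change the signs of the vectors in the other bases so that their inner products with $u$ are positive. This gives $m/2$ pairwise unbiased orthogonal matrices fixing $u$.

(ii) Any positive numbers with product $1$ are the singular values of a real unit lower triangular matrix [6, 11].

**Theorem 5.1.** *Let $K\ge1$ and $0<\varepsilon\le1/2$, and let $\Lambda_1,\dots,\Lambda_K,\Lambda_\infty$ be finite, possibly empty, lists of positive numbers. There exist an SPD matrix $A$ with unit diagonal and $\|A-I\|_2\le\varepsilon$, and a pattern $S$, with the following property. For each $k\in\{1,\dots,K,\infty\}$, the eigenvalues of $H^{(k)}AH^{(k)T}$ can be matched, with errors at most $\varepsilon$, to the list $\Lambda_k$ completed with ones. If $\Lambda_1$ is empty, then $S$ can be chosen to cover $A$.*

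*Proof.* For a large $N$, extend each list to length $N$ by equal numbers within $\varepsilon/2$ of $1$, so that its product becomes $1$. By (ii), the extended list is the spectrum of $U_kU_k^T$ for a unit lower triangular matrix $U_k$.

Take chains $C_1,\dots,C_N$ of length $K$, followed by indices $y_1,\dots,y_N$. Let $0<a<1/4$, $T=\operatorname{tridiag}(-a,1,-a)$, $b=-ae_1$, and $\omega=m^{-1/2}$. Up to symmetry, the nonzero blocks of $B$ are

$$B[C_s,C_s]=T,\qquad B[y_s,y_s]=1,\qquad B[C_s,y_s]=b,$$

$$B[y_s,y_t]=\omega\xi_0^{st},\qquad B[C_s,y_t]=\omega\xi^{st}\qquad(t<s).$$

The numbers $\xi_0^{st}$ and vectors $\xi^{st}\in\mathbb R^K$ will be chosen independently of $m$, so $B$ is SPD for large $m$. For an index in a chain, let $J^\pm$ consist of its predecessors in that chain. Put

$$J_{y_s}^-=C_s\cup\dots\cup C_N,\qquad J_{y_s}^+=J_{y_s}^-\cup\{y_1,\dots,y_{s-1}\}.$$

For $m\ge2N$, (i) allows us to take the matrices $Q_{y_s}$ pairwise unbiased. At the other indices we take $I_m$.

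Consider (3.2) for the index $y_s$. The submatrix of $B$ on $J_{y_s}^+$ is $T\oplus\dots\oplus T\oplus I+O(\omega)$. The right-hand side equals $b$ on $C_s$ and is $O(\omega)$ elsewhere. Induction on the powers of this submatrix gives

$$x^+-x^-=\omega\sum_{t<s}\Big[q(1)\xi_0^{st}+(\xi^{st})^T\widehat q(T)b\Big]e_{y_t}+O(\omega^2),\qquad \widehat q(\lambda)=\frac{q(\lambda)-q(1)}{\lambda-1}, \tag{5.1}$$

uniformly over polynomials of bounded degree and with bounded coefficients. Block elimination gives the same formula for the exact solutions, with $q(\lambda)=q_\infty(\lambda):=1/\lambda$ and $\widehat q_\infty(\lambda)=-1/\lambda$.

The vectors $b,Tb,\dots,T^{K-1}b$ are linearly independent. Hence, for $k\le K$, the $k$th CG polynomial $q_k$ of the system $Tx=b$ has degree exactly $k-1$. By (3.1), the CG polynomial of the lifted local system tends to $q_k$ as $m\to\infty$.

Consider the $K+1$ linear forms

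$$F_k(\xi_0,\xi)=q_k(1)\xi_0+\xi^T\widehat q_k(T)b,\qquad k=1,\dots,K,\infty .$$

We have $F_1=\xi_0$. For $2\le k\le K$, the last nonzero coordinate of $\widehat q_k(T)b$ has the number $k-1$. The $K$th coordinate of $T^{-1}b$ is nonzero. The forms therefore have a nonsingular triangular matrix, and we can choose the parameters so that

$$F_k(\xi_0^{st},\xi^{st})=-2(U_k)_{st}\qquad\text{for all $k$ and all }t<s.$$

Let $X_k^0$ be the limit of $X^-$ at step $k$ as $m\to\infty$. By (3.3) and (5.1),

$$X\to X_k^0,\qquad Y\to X_k^0+\big(0\oplus(U_k-I)\big).$$

The limiting local systems have right-hand sides of norm at most $a$ and spectra in $[1/2,3/2]$. The energy norm of a CG iterate does not exceed that of the solution. Hence $X_k^0$ and the limits of $B$ and $D$ are all $I+O(a)$.

Choose first $a$ small and then $m$ large. We obtain $\|B-I\|_2\le\varepsilon$ and, for all $k$ considered,

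$$\|D^{-1}XBX^TD^{-1}-I\|_2\le\frac\varepsilon2,\qquad \|D^{-1}YBY^TD^{-1}-(I\oplus U_kU_k^T)\|_2\le\frac\varepsilon2 .$$

The assertion on the eigenvalues follows from Lemma 3.2 and Weyl's inequalities. If $\Lambda_1$ is empty, then $U_1=I$. In this case, all $\xi_0^{st}$ vanish, and $S$ covers $A$. □

**Remark 5.1.** For these matrices, Lemma 2.1 with $k=0$ gives

$$1=h_{ii}^{(0)}\le h_{ii}^{(1)}\le\dots\le g_{ii}\le(1-\varepsilon^2)^{-1/2}\le1+\varepsilon^2 .$$

The stopping criterion of [14, (4.1)], which bounds the relative change of the diagonal entries, is therefore satisfied at every step with tolerance $\varepsilon^2$. Nevertheless, the condition numbers at the first $K$ steps and for $G$ can approximate any prescribed numbers in $[1,\infty)$. In particular, either of $H^{(k)}$ and $G$ can be nearly perfect while the other is arbitrarily poor.

## 6. Conclusions and final remarks

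For ideal pairs with condition number at most a fixed $\kappa$, the worst-case number of local iterations is $(1+o(1))\ln n/(2\theta)$. The CG method attains this number, and no other choice from the local Krylov subspaces improves its leading term. Below the threshold, the bounds obtained from Kaporin's functional are sharp up to a factor $O(\ln^2n)$, both for the number of global iterations and for the logarithm of the condition number.

Theorem 5.1 shows that an approximate preconditioner can be better than the exact one by an arbitrary factor in the condition number, even without rounding errors. It does not identify the cause of the small differences observed in [14].

Our examples are large, and the patterns of Sec. 4 contain many free positions at which the exact factor vanishes. They do not contradict the experiments of [14], which use finite-element matrices and preconditioned block local iterations. They show that a guarantee independent of both $n$ and $\mu$ requires further assumptions. We have not determined the threshold for band patterns or for nontrivial local preconditioners.
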